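\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\scalar}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Quantum Control at the Boundary:\\ Minimal Time and Critical H\"older Exponent}
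\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a free particle on the unit interval whose only control is the phase of a quasi-periodic boundary condition. We characterise a time $T_*\in(1/6,2/\pi]$ such that the system is approximately controllable in time $T$ on the unit sphere of $\LL^2$ if and only if $T\geq T_*$, and we prove that it is exactly controllable on that sphere for every $T>T_*$. The exact controls have arbitrarily small oscillation, are smooth before the final time, and are H\"older continuous up to it with every exponent below $1/2$. With exponents above $1/2$ only a meagre set of states is reached. We also determine the closure of the reachable set at every time.
\end{abstract}


\section{Introduction}

A quantum device can be operated only while it remains coherent, and the signals that drive it cannot vary arbitrarily fast. Once a system is known to be controllable, one therefore wants to know how much time is needed, whether the target can be attained without error, and how regular the controls can be.

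In infinite dimensions these questions are difficult. For systems driven by external fields, Ball, Marsden and Slemrod \cite{BMS} showed that bounded interactions do not give exact controllability in the Hilbert space, while Chambrion et al.\ \cite{CMSB} obtained approximate controllability in large time. Exact results are usually set in spaces of more regular states. See \cite{BL,BD} for local theorems, and the recent works of Buffe, Duca and Robert \cite{BDR} and Nersesyan \cite{Ner} for global small-time theorems on the circle with several control potentials. Small-time controllability fails for other systems \cite{BCT,BBS,Lon}, and the computation of the minimal time is among the problems raised in \cite{BCS}.

In quantum control at the boundary one acts on the boundary conditions instead. Balmaseda and P\'erez-Pardo \cite{BP} considered the Laplacian on an interval with a quasi-periodic boundary condition of variable phase. Their main theorem states that this system is approximately controllable, in a time that may depend on the initial state, the target and the precision. Together with Lonigro they later treated graph-like manifolds, with a bound on the derivative of the control \cite[Thm.~2.9]{BLP1}, and form perturbations \cite{BLP2}. These are the closest results known to us. They too are approximate, in a time that depends on the data.

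In this article we prove the following for the system of \cite{BP}, on the unit interval and with the unit sphere of $\LL^2$ as space of states.
\begin{enumerate}[label=\textit{(\roman*)}]
\item For every $T>0$, a state can be approached from another in time $T$ if and only if the two are joined by a solution of the free Schr\"odinger equation, \emph{subject to no boundary condition}, whose norm never exceeds one. Consequently approximate controllability holds precisely for $T\geq T_*$, where $T_*\in(1/6,2/\pi]$ is given by a variational formula (Corollary~\ref{cor:closure}).
\item For $T>T_*$ any state can be steered \emph{exactly} to any other. The control stays arbitrarily close to a given constant outside $\pi\Z$, is smooth on $[0,T)$, and belongs to $C^\alpha([0,T])$ for all $\alpha<1/2$ (Theorem~\ref{thm:exact}).
\item The exponent $1/2$ is critical. Controls that are smooth on $[0,T)$ and belong to $C^\alpha([0,T])$ for some $\alpha>1/2$ reach only a meagre set, even if $T$ is left free (Theorem~\ref{thm:compact}).
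\end{enumerate}
By \textit{(i)}, no other manipulation of the boundary, conservative or dissipative, approaches a target faster than a small modulation of this one phase.

The proof of \textit{(i)} rests on two constructions. Evanescent boundary layers make the two boundary values of an arbitrary solution equal in modulus. One highly excited level then stores the missing probability and compensates the mismatch of the derivatives. Several other ingredients are borrowed. Resonant driving of a transition is classical, cf.\ \cite{Cha}. A constant flux was used in \cite{BD} to split the periodic spectrum and solve a moment problem. Correction on infinitely many shrinking time intervals is familiar from \cite{LR}, and our lower bound for $T_*$ is a form of the speed limit of Mandelstam and Tamm \cite{MT}. Fractional Sobolev norms in time were used for time-dependent point interactions in \cite{HMN}. None of the earlier quantum controllability theorems is used.

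Section~\ref{sec:control} fixes the system and the notions of controllability. Section~\ref{sec:relaxed} studies the dynamics without boundary conditions and defines $T_*$. Statements \textit{(i)}, \textit{(ii)} and \textit{(iii)} are proved in Sections~\ref{sec:approx}, \ref{sec:exact} and \ref{sec:holder} respectively.


\section{Control by Quasi-Periodic Boundary Conditions}\label{sec:control}

Let $L=[0,1]$ and $\HH=\LL^2(L)$, with scalar product antilinear in the first argument. We write $\Sph$ for the unit sphere of $\HH$, $\Ball$ for its closed unit ball, and $\HH^k(L)$, $\HH^k_0(L)$ for the Sobolev spaces. For $\Phi\in\HH^2(L)$ and $\theta\in\R$ put
\[
\Gamma_0\Phi=(\Phi(0),\Phi'(0)),\qquad \Gamma_1\Phi=(\Phi(1),\Phi'(1)),\qquad B_\theta=e^{-i\theta}\Gamma_1-\Gamma_0 .
\]
Let $H_\theta$ be the self-adjoint operator $-\dd^2/\dd x^2$ with domain $\DD_\theta=\{\Phi\in\HH^2(L): B_\theta\Phi=0\}$, and let
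\[
P=i\partial_t+\partial_x^2 .
\]

\begin{definition}
The \textbf{boundary control system} is the equation $P\Psi=0$ with the condition $\Psi(t)\in\DD_{\theta(t)}$. The real function $\theta$ is the control.
\end{definition}

This is the system of \cite{BP}. There the interval has length $l$ and $\theta=Al$; to pass to that setting, multiply all times below by $l^2$.

Let $\theta$ be smooth. The substitution $\Psi=e^{i\theta x}\Phi$ leads to the Hamiltonian $(-i\partial_x+\theta)^2+\dot\theta x$ on the fixed domain $\DD_0$. Hence there is a unitary propagator $U_\theta(t,s)$, and for $w\in\DD_{\theta(s)}$ the function $U_\theta(\cdot,s)w$ solves the system, is $C^1$ with values in $\HH$, and is continuous with values in $\HH^2(L)$; see \cite[Thm.~X.70]{RS} and \cite[Sec.~4]{BP}. By composition the same holds for continuous, piecewise smooth $\theta$. If $Y$ is any function with this regularity and $Y(t)\in\DD_{\theta(t)}$ for all $t$, then differentiating $\scalar{U_\theta(t,0)w}{Y(t)}$ gives
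\begin{equation}\label{eq:duhamel}
\norm{Y(t)-U_\theta(t,0)Y(0)}\leq\int_0^t\norm{PY(s)}\,\dd s .
\end{equation}

\begin{definition}
A control is \textbf{admissible} on $[0,T]$ if it is continuous on $[0,T]$ and smooth on $[0,T)$. It \textbf{steers} $u\in\Sph$ to $v\in\Sph$ if $U_\theta(t,0)u\to v$ in norm as $t\uparrow T$. The \textbf{reachable set} $\mathcal R_u(T)$ consists of the states to which $u$ is steered by some admissible control.
\end{definition}

Thus $v\in\mathcal R_u(T)$ is the final value of a trajectory in $C([0,T];\HH)$.

\begin{definition}
The system is \textbf{exactly controllable in time $T$} if $\mathcal R_u(T)=\Sph$ for all $u\in\Sph$. It is \textbf{approximately controllable in time $T$} if $\mathcal R_u(T)$ is dense in $\Sph$ for all $u\in\Sph$.
\end{definition}

These notions prescribe the time and the global phase, so they are stronger than the projective ones used in \cite{BP}.

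Throughout we fix a reference phase $\vartheta\in\R\setminus\pi\Z$. The orthonormal eigenfunctions and the eigenvalues of $H_\vartheta$ are
\[
e_j(x)=e^{i(2\pi j+\vartheta)x},\qquad \lambda_j=(2\pi j+\vartheta)^2,\qquad j\in\Z .
\]
We also fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$, and a smooth even function $\rho\geq0$ with support in $[-1,1]$ and integral one. We put $\rho_N(t)=N\rho(Nt)$. The H\"older seminorm is denoted by $[\,\cdot\,]_\alpha$, and $\norm{\cdot}_{C^\alpha}=\norm{\cdot}_\infty+[\,\cdot\,]_\alpha$.


\section{Relaxed Dynamics}\label{sec:relaxed}

Whatever is done at the boundary, the free equation holds in the interior and the total probability is at most one. The next definition keeps only this information.

\begin{definition}
A \textbf{weak solution} is a bounded, weakly continuous map $\Psi$ from a time interval to $\HH$ such that
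\begin{equation}\label{eq:weak}
\frac{\dd}{\dd t}\scalar{\phi}{\Psi(t)}=i\scalar{\phi''}{\Psi(t)}
\end{equation}
for all $\phi\in\HH^2_0(L)$. It is \textbf{matched} if \eqref{eq:weak} holds for all $\phi\in\DD_\vartheta$ with $\phi(0)=0$. A \textbf{relaxed path} is a weak solution with values in $\Ball$, and a \textbf{matched path} is a relaxed path that is matched.
\end{definition}

By Green's formula, a smooth weak solution is matched if and only if $\Psi(t,1)=e^{i\vartheta}\Psi(t,0)$. Every controlled trajectory in $\Ball$ is a relaxed path, also when the control has finitely many jumps as in \cite{BP}.

Relaxed paths and matched paths are both preserved by convex combination, concatenation and translation in time. They are also preserved by the reversal $\Psi(t)\mapsto J\Psi(-t)$, where
\[
(J\Phi)(x)=\overline{\Phi(1-x)},
\]
because $J$ preserves both spaces of test functions. Note that $Je_j=e^{-i\vartheta}e_j$.

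The weak topology of $\Ball$ is compact and is induced by the norm
\[
\norm{w}_-=\sup\{|\scalar{\phi}{w}| : \phi\in\HH^2_0(L),\ \norm{\phi}+\norm{\phi''}\leq1\}\leq\norm{w}.
\]
Relaxed paths are $1$-Lipschitz for this norm. By the Arzel\`a--Ascoli theorem, every sequence of relaxed paths on $[0,T]$ has a subsequence that converges, uniformly for $\norm{\cdot}_-$, to a relaxed path. We will often use that a sequence in $\Ball$ that converges weakly to a point of $\Sph$ converges in norm.

\begin{lemma}\label{lem:short}
Given $w\in\Ball$ and $\eps>0$, there is $s>0$ such that every weak solution with $\Psi(0)=w$ and $\sup_t\norm{\Psi(t)}\leq\norm{w}$ satisfies $\norm{\Psi(t)-w}\leq\eps$ for $0\leq t\leq s$.
\end{lemma}
\begin{proof}
For any $\phi\in\HH^2_0(L)$,
\[
\norm{\Psi(t)-w}^2\leq2\re\scalar{w}{w-\Psi(t)}\leq4\norm{w-\phi}+2t\norm{\phi''}.
\]
Choose first $\phi$ and then $s$.
\end{proof}

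Let $\mathcal T_T$ be the space of smooth functions on $[0,T]\times L$ that vanish near $x=0$ and near $x=1$.

\begin{proposition}\label{prop:dual}
Let $u,v\in\Ball$. There is a relaxed path on $[0,T]$ from $u$ to $v$ if and only if
\begin{equation}\label{eq:dual}
|\scalar{\phi(T)}{v}-\scalar{\phi(0)}{u}|\leq\int_0^T\norm{P\phi(t)}\,\dd t\qquad\text{for all }\phi\in\mathcal T_T .
\end{equation}
\end{proposition}
\begin{proof}
A relaxed path from $u$ to $v$ satisfies
\begin{equation}\label{eq:pairing}
\scalar{\phi(T)}{v}-\scalar{\phi(0)}{u}=i\int_0^T\scalar{P\phi}{\Psi}\,\dd t,\qquad\phi\in\mathcal T_T,
\end{equation}
which gives \eqref{eq:dual}. Conversely, \eqref{eq:dual} says that the left-hand side of \eqref{eq:pairing} is a well-defined antilinear functional of $P\phi\in\LL^1(0,T;\HH)$, of norm at most one. By the Hahn--Banach theorem, \eqref{eq:pairing} holds for some $\Psi$ in the unit ball of $\LL^\infty(0,T;\HH)$. Testing with products $b(t)\phi_0(x)$ shows that $\Psi(t)=u+i\int_0^t\partial_x^2\Psi\,\dd s$ in $\HH^{-2}(L)$ for almost every $t$, and that the right-hand side equals $v$ at $t=T$. This right-hand side is continuous in $\HH^{-2}(L)$, where $\Ball$ is compact. Hence it lies in $\Ball$ for every $t$ and is the required path.
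\end{proof}

\begin{definition}
The \textbf{critical time} $T_*$ is the infimum of the times $T>0$ such that
\begin{equation}\label{eq:critical}
\norm{\phi(0)}+\norm{\phi(T)}\leq\int_0^T\norm{P\phi(t)}\,\dd t\qquad\text{for all }\phi\in\mathcal T_T .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:time}
One has
\[
\frac16<\frac{3}{4\sqrt2\,\pi}\leq T_*\leq\frac2\pi .
\]
If $T\geq T_*$, any two points of $\Ball$ are joined by a relaxed path on $[0,T]$. If $T<T_*$, this fails for some pair of points of $\Sph$.
\end{proposition}
\begin{proof}
Extend $\phi\in\mathcal T_T$ by zero to $x\in\R$ and put $\tilde\phi(t)=e^{-it\partial_x^2}\phi(t)\in\LL^2(\R)$, using the free group on the line. The curve $\tilde\phi$ has speed $\norm{P\phi(t)}$. In particular $\norm{\phi(T)}\leq\norm{\phi(T')}+\int_{T'}^T\norm{P\phi}\,\dd t$ for $T'<T$, so \eqref{eq:critical} persists when the time is increased.

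\emph{Upper bound.} The kernel of the free group has modulus $(4\pi|t|)^{-1/2}$, and $\norm{\phi(t)}_{\LL^1}\leq\norm{\phi(t)}$. Thus
\[
|\scalar{\tilde\phi(t)}{\tilde\phi(s)}|\leq(4\pi|t-s|)^{-1/2}\norm{\phi(t)}\,\norm{\phi(s)} .
\]
Take $T=2/\pi$, and for $0\leq j\leq4$ put $p_j=\tilde\phi(jT/4)$ and $q_j=\norm{p_j}e^{ij\pi/4}\in\mathbb C$. Then $|\scalar{p_j}{p_{j-1}}|\leq\cos(\pi/4)\norm{p_j}\norm{p_{j-1}}$, so $\norm{p_j-p_{j-1}}\geq|q_j-q_{j-1}|$. The length of $\tilde\phi$ is therefore at least $|q_4-q_0|=\norm{\phi(0)}+\norm{\phi(T)}$, which is \eqref{eq:critical}.

\emph{Lower bound.} The unit vector $\phi_0=\sqrt{8/3}\,\sin^2(\pi x)$ belongs to $\HH^2_0(L)$, and
\[
\lambda:=-\scalar{\phi_0}{\phi_0''}=\tfrac43\pi^2,\qquad\mu:=\norm{\phi_0''+\lambda\phi_0}=\tfrac43\sqrt2\,\pi^2 .
\]
By density, \eqref{eq:dual} and \eqref{eq:critical} extend to $\phi=b(t)e^{-i\lambda t}\phi_0$ with $b$ real and smooth, for which $\norm{P\phi}^2=\dot b^2+\mu^2b^2$. If $\mu T<\pi$, take $b(t)=\sec(\mu(t-T/2))$. Then \eqref{eq:critical} reads $2\sec(\mu T/2)\leq2\tan(\mu T/2)$, which is false. Hence $T_*\geq\pi/\mu$.

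Inequality \eqref{eq:critical} also holds at $T=T_*$: extend $\phi$ smoothly to later times and let $T\downarrow T_*$. It implies \eqref{eq:dual} for all $u,v\in\Ball$. If it fails for some $\phi$, then \eqref{eq:dual} fails for unit vectors $u,v$ with $\scalar{\phi(T)}{v}=\norm{\phi(T)}$ and $\scalar{\phi(0)}{u}=-\norm{\phi(0)}$. Proposition~\ref{prop:dual} completes the proof.
\end{proof}


\section{Approximate Controllability in a Prescribed Time}\label{sec:approx}

We now show that every relaxed path starting on the sphere is a weak limit of controlled trajectories.

\begin{theorem}\label{thm:approx}
Let $\Psi$ be a relaxed path on $[0,T]$ with $u=\Psi(0)\in\Sph$, and let $\eps>0$. There is a control $\theta$ with $\theta-\vartheta\in C_c^\infty((0,T))$ and $\norm{\theta-\vartheta}_\infty<\eps$ such that
\[
\sup_{0\leq t\leq T}\norm{U_\theta(t,0)u-\Psi(t)}_-<\eps .
\]
The following can be required in addition.
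\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item If $\Psi(T)\in\Sph$, then $\norm{U_\theta(T,0)u-\Psi(T)}<\eps$.
\item If $\Psi$ is matched and $\alpha\in(0,1/2)$ is given, then $\norm{\theta-\vartheta}_{C^\alpha}<\eps$.
\end{enumerate}
\end{theorem}

The proof needs two lemmas, one for each component of the boundary condition.

\begin{lemma}\label{lem:layers}
Let $Z\in C^\infty([0,T]\times L)$ satisfy $PZ=0$, and let $\delta>0$. There are a smooth function $Y$ and a smooth control $\theta$ such that
\[
Y(t,1)=e^{i\theta(t)}Y(t,0),\qquad\norm{\theta-\vartheta}_\infty<\delta,\qquad\sup_t\norm{Y(t)-Z(t)}+\int_0^T\norm{PY}\,\dd t<\delta .
\]
\end{lemma}
\begin{proof}
Put $h_0(t)=Z(t,0)$ and $h_1(t)=e^{-i\vartheta}Z(t,1)$. For constants $M,\Omega>0$ let $z=e^{i\Omega t}$, let $\ell_n(t,x)=z^n\chi(x)e^{-\sqrt{n\Omega}\,x}$ for $n=1,2$, and define
\[
Y=Z+M\ell_1(t,x)+\bar h_1\ell_2(t,x)+e^{i\vartheta}\bigl(M\ell_1(t,1-x)+\bar h_0\ell_2(t,1-x)\bigr).
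\]
With $G=M+h_0\bar z+\bar h_1z$ we have
\[
Y(t,0)=h_0+Mz+\bar h_1z^2=zG,\qquad e^{-i\vartheta}Y(t,1)=h_1+Mz+\bar h_0z^2=z\bar G .
\]
Fix $M$ so large that $\re G>0$ and $|\arg G|\leq\delta/4$ for all $t$ and $\Omega$. Then $\theta=\vartheta-2\arg G$ has the first two properties.

As $\Omega\to\infty$ we have $\norm{\ell_n(t)}=O(\Omega^{-1/4})$. Since $P(z^ne^{-\sqrt{n\Omega}\,x})=0$ and $\chi=1$ near the origin, $P\ell_n$ tends to zero uniformly. The functions $h_0,h_1$ do not depend on $\Omega$, so the third property holds for large $\Omega$.
\end{proof}

\begin{lemma}\label{lem:reservoir}
Let $\theta\in C^\infty([0,T])$ take values in a compact interval $I\subset\R\setminus\pi\Z$ of length at most $2$. Let $Y\in C^\infty([0,T]\times L)$ and $\eta\in(0,1)$ satisfy
\[
Y(t,1)=e^{i\theta(t)}Y(t,0),\qquad\sup_t\norm{Y(t)}\leq1-\eta,\qquad\int_0^T\norm{PY}\,\dd t\leq\eta/4 .
\]
Then there is a sequence of smooth real functions $\beta_k$, tending to zero in $C^\alpha([0,T])$ for every $\alpha<1/2$, such that
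\[
\limsup_k\,\sup_t\norm{U_{\theta+\beta_k}(t,0)Y(0)-Y(t)}_-\leq\bigl(1-\norm{Y(0)}^2\bigr)^{1/2}+\eta/4 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the amplitude of the excited level.} Write $h(t)=Y(t,0)$ and $B_{\theta(t)}Y(t)=(0,f(t))$. Consider the ordinary differential equation
\begin{equation}\label{eq:ode}
i\dot c=\tfrac12\dot\theta c+gh,\qquad g:=-\bar f/\bar c,\qquad c(0)=\bigl(1-\norm{Y(0)}^2\bigr)^{1/2}.
\end{equation}
As long as $c\neq0$,
\[
\frac{\dd}{\dd t}|c|^2=2\im(\bar hf),\qquad\frac{\dd}{\dd t}\norm{Y}^2=2\im\scalar{Y}{PY}-2\im(\bar hf).
\]
So $|c|^2+\norm{Y}^2$ stays within $\eta/2$ of one, and $\eta/2\leq|c|^2\leq2$. Hence $c$ and $g$ exist and are smooth on all of $[0,T]$.

\emph{Step 2: the control.} For a large integer $k$ put
\[
\kappa(t)=2\pi k+\theta(t),\qquad\omega(t)=\exp\Bigl(-i\int_0^t\kappa^2\,\dd s\Bigr),\qquad E=\omega e^{i\kappa x},\qquad\beta=\beta_k=\frac{g\omega+\bar g\bar\omega}{\kappa}.
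\]
Then $B_\theta E=0$ and $PE=-\dot\theta xE$. The functions $c,g$ do not depend on $k$, so $\beta=O(k^{-1})$ and $\dot\beta=O(k)$. Therefore $\norm{\beta}_{C^\alpha}=O(k^{2\alpha-1})$.

The two arcs $-(\sqrt2\mp1)I$ of $\R/2\pi\Z$ have total length at most $4\sqrt2<2\pi$. Since $\sqrt2$ is irrational, there are infinitely many $k$ for which $2\sqrt2\pi k$ stays at a fixed positive distance from both. We use only these $k$. For them the functions
\[
d_\pm(t)=e^{i(\pm\sqrt2\kappa-\theta)}-1
\]
are bounded away from zero, uniformly in $t$ and $k$. So is $e^{-2i\theta}-1$.

\emph{Step 3: an approximate solution.} Define
\[
\Phi=Y+cE+\kappa^{-1}\bigl(w_0+\omega w_1+\omega^2w_2+\bar\omega w_{-1}\bigr),
\]
where
\begin{align*}
w_0&=if\chi(x), &
w_1&=p\,e^{i\kappa x}+\frac{igh}{2(e^{-2i\theta}-1)}\,e^{-i\kappa x},\\
w_{-1}&=\frac{i\bar gh}{2}\bigl(e^{i\theta}e^{-\kappa(1-x)}-e^{-\kappa x}\bigr), &
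w_2&=\frac{icg}{2}\sum_\pm\frac{1\pm2^{-1/2}}{d_\pm}\,e^{\pm i\sqrt2\kappa x},
\end{align*}
and $p(t,x)=\frac1{2i}\bigl(\frac12c\dot\theta x^2-i\dot cx\bigr)$. By \eqref{eq:ode}, $p(t,1)=igh/2$. Since $\dot\kappa=\dot\theta$, the functions $w_n$ and $\partial_tw_n$ are $O(1)$, and their $x$-derivatives are $O(k)$, uniformly in $t$ and $x$.

In the interior we have $P(cE)=(i\dot c-c\dot\theta x)E=-2ip_xE$ and
\[
(\partial_x^2+\kappa^2)w_1=(2i\kappa p_x+p_{xx})e^{i\kappa x},\qquad(\partial_x^2+2\kappa^2)w_2=0,\qquad(\partial_x^2-\kappa^2)w_{-1}=0 .
\]
As $i\partial_t\omega^n=n\kappa^2\omega^n$, it follows that
\begin{equation}\label{eq:interior}
P\Phi=PY+O(k^{-1}).
\end{equation}

\emph{Step 4: the boundary condition.} Call a pair $r=(r_1,r_2)$ of functions of $t$ \emph{negligible} if
\[
r_1=O(k^{-2}),\qquad r_2=O(k^{-1}),\qquad\dot r_1=O(1),\qquad\dot r_2=O(k),
\]
and write $\equiv$ for equality up to a negligible pair. Evaluating at the endpoints and using $f=-c\bar g$, we find
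\begin{align*}
B_\theta(Y+\kappa^{-1}w_0)&=\kappa^{-1}ic\bar g\,(1,i\kappa),\\
\kappa^{-1}\omega B_\theta w_1&\equiv\kappa^{-1}\omega\tfrac{igh}{2}\bigl[(1,i\kappa)+(1,-i\kappa)\bigr]=\kappa^{-1}ig\omega\,(h,0),\\
\kappa^{-1}\omega^2B_\theta w_2&=\kappa^{-1}icg\omega^2\,(1,i\kappa),\\
\kappa^{-1}\bar\omega B_\theta w_{-1}&\equiv\kappa^{-1}\bar\omega\tfrac{i\bar gh}{2}\bigl[(1,\kappa)+(1,-\kappa)\bigr]=\kappa^{-1}i\bar g\bar\omega\,(h,0).
\end{align*}
The term omitted in the second line is $\kappa^{-1}\omega\,(0,p_x(t,1)-p_x(t,0))$. The terms omitted in the fourth are exponentially small. Adding the four lines gives
\[
B_\theta\Phi\equiv i\beta\bigl[(h,0)+c\omega(1,i\kappa)\bigr].
\]
The bracket differs from $\Gamma_0\Phi$ by a pair of size $(O(k^{-1}),O(1))$ whose time derivative is $(O(k),O(k^2))$. Thus $B_\theta\Phi\equiv i\beta\Gamma_0\Phi$.

Next, $e^{i\beta}-1-i\beta$ is $O(k^{-2})$ with derivative $O(1)$, while $\Gamma_0\Phi$ is $(O(1),O(k))$ with derivative $(O(k^2),O(k^3))$. Their product is negligible. Consequently so is
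\[
r:=B_{\theta+\beta}\Phi=e^{-i\beta}\bigl(B_\theta\Phi-(e^{i\beta}-1)\Gamma_0\Phi\bigr).
\]
Put $Q=(r_1+r_2x)\chi(kx)$. Then $\Gamma_0Q=r$ and $\Gamma_1Q=0$, so $B_{\theta+\beta}(\Phi+Q)=0$. Moreover $Q=O(k^{-2})$, while $\partial_tQ$ and $\partial_x^2Q$ are $O(1)$ and vanish for $x\geq1/k$. Hence $\norm{PQ}=O(k^{-1/2})$.

\emph{Step 5: conclusion.} Applying \eqref{eq:duhamel} to $\Phi+Q$ and using \eqref{eq:interior}, we obtain
\[
\sup_t\bigl\lVert U_{\theta+\beta}(t,0)\bigl(Y(0)+c(0)E(0)\bigr)-Y(t)-c(t)E(t)\bigr\rVert\leq\eta/4+O(k^{-1/2}).
\]
Since $\norm{E(0)}=1$ and $\sup_t\norm{E(t)}_-\to0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Extend $\Psi$ to $t<0$ and $t>T$ by the group $e^{-itH_\vartheta}$. For small $\eta>0$ let $Z=(1-2\eta)\,\rho_{1/\eta}*\Psi$, the convolution being in time. Then $Z$ is smooth in $t$ with values in $\HH$ and $\partial_x^2Z=-i\partial_tZ$, so $Z\in C^\infty([0,T]\times L)$. Also $\norm{Z(t)}\leq1-2\eta$ and $\norm{Z(t)-\Psi(t)}_-\leq3\eta$. In particular $Z(0)\to u$ in norm as $\eta\to0$.

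Apply Lemma~\ref{lem:layers} with $\delta=\eta/4$ to obtain $Y$ and $\theta$. If $\Psi$ is matched then so is $Z$, and we take instead $Y=Z$ and $\theta=\vartheta$. For small $\eta$ the hypotheses of Lemma~\ref{lem:reservoir} hold, and $Y(0)\to u$ as $\eta\to0$. Letting $\eta\to0$, with $k$ large for each $\eta$, we obtain smooth controls $\theta_n$ such that
\[
\sup_t\norm{U_{\theta_n}(t,0)u-\Psi(t)}_-\to0 .
\]
They converge to $\vartheta$ uniformly, and in $C^\alpha$ in the matched case.

To make them constant near the ends, take $0<s<\min(\eps/8,T/2)$ as in Lemma~\ref{lem:short} for $u$ and $\eps/8$. Fix $\zeta\in C_c^\infty((0,T))$ equal to one on $[s,T-s]$. The controls $\vartheta+\zeta(\theta_n-\vartheta)$ converge to $\vartheta$ in the same norms as $\theta_n$. On $[0,s]$ the old and new trajectories are within $\eps/4$ of each other. Their distance is constant on $[s,T-s]$, and on $[T-s,T]$ their distance for $\norm{\cdot}_-$ grows by at most $2s$. Taking $n$ large proves the main assertion and \textit{(ii)}. Assertion \textit{(i)} follows by decreasing $\eps$, since weak and norm convergence agree on $\Sph$.
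\end{proof}

\begin{corollary}\label{cor:closure}
For every $T>0$ and $u\in\Sph$, the closure of $\mathcal R_u(T)$ is the set of $v\in\Sph$ that are joined to $u$ by a relaxed path on $[0,T]$, that is, that satisfy \eqref{eq:dual}. The closure does not change if only smooth controls with $\norm{\theta-\vartheta}_\infty<\eps$ are allowed, for any $\eps>0$. The system is approximately controllable in time $T$ if and only if $T\geq T_*$.
\end{corollary}
\begin{proof}
Controlled trajectories are relaxed paths, and \eqref{eq:dual} is a closed condition on $v$. The converse inclusion is Theorem~\ref{thm:approx}\textit{(i)}. The last assertion follows from Proposition~\ref{prop:time}.
\end{proof}

A positive time is still needed if the global phase is ignored. With the notation of the proof of Proposition~\ref{prop:time}, let $\mu T<\pi/2$ and $b(t)=\sec(\mu(T-t))$. Then \eqref{eq:dual} fails for $u=\phi_0$ and every $v\perp\phi_0$. The minimal time on the projective space therefore lies between $1/12$ and $T_*$.


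\section{Exact Controllability of the Boundary Control System}\label{sec:exact}

We can now state the main result.

\begin{theorem}\label{thm:exact}
Let $u,v\in\Sph$, $T>0$ and $\eps>0$. Assume one of the following:
\begin{enumerate}[label=\textit{(\alph*)},nosep]
\item $T>T_*$;
\item there are two different relaxed paths on $[0,T]$ from $u$ to $v$.
\end{enumerate}
Then $u$ is steered to $v$ in time $T$ by an admissible control such that
\[
\theta(0)=\theta(T)=\vartheta,\qquad\norm{\theta-\vartheta}_\infty<\eps,\qquad\theta\in C^\alpha([0,T])\ \text{ for every }\alpha<1/2 .
\]
In particular, the system is exactly controllable in every time $T>T_*$.
\end{theorem}

We will apply Theorem~\ref{thm:approx} infinitely many times, and for this we need a supply of matched paths. It comes from the following form of Ingham's inequality and three lemmas.

\begin{theorem}[Haraux \cite{Har}; see also {\cite[Ch.~4]{KL}}]\label{thm:ingham}
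Let $(\nu_j)_{j\in\Z}$ be distinct real numbers such that $\inf_{k\neq j}|\nu_j-\nu_k|\to\infty$ as $|j|\to\infty$. For every $\tau>0$ there is $C>0$ such that, for all $z\in\ell^2(\Z)$,
\[
C^{-1}\sum_j|z_j|^2\leq\int_0^\tau\Bigl|\sum_jz_je^{-i\nu_jt}\Bigr|^2\dd t\leq C\sum_j|z_j|^2 .
\]
\end{theorem}

It applies to the eigenvalues $\lambda_j$. Indeed, since $\vartheta\notin\pi\Z$, there is $c_\vartheta>0$ such that for $j\neq k$
\begin{equation}\label{eq:gap}
|\lambda_j-\lambda_k|=4\pi|j-k|\,|\pi(j+k)+\vartheta|\geq c_\vartheta|j-k|(1+|j+k|)\geq2c_\vartheta\max(|j|,|k|).
\end{equation}

\begin{lemma}\label{lem:null}
For every $\tau>0$ there is $K_\tau>0$ such that each $d\in\HH$ is the initial value of a matched weak solution $y$ with $\sup_t\norm{y(t)}\leq K_\tau\norm{d}$ and $y(t)=0$ for $t\geq\tau$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:ingham}, the functions $e^{-i\lambda_jt}$ form a Riesz sequence in $\LL^2(0,\tau)$. So there is $f\in\LL^2(0,\tau)$, of norm at most $C\norm{d}$, with $\int_0^\tau fe^{i\lambda_js}\,\dd s=\scalar{e_j}{d}$ for all $j$. Extend $f$ by zero and put
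\[
y(t)=\sum_jy_j(t)e_j,\qquad y_j(t)=e^{-i\lambda_jt}\int_t^\infty f(s)e^{i\lambda_js}\,\dd s .
\]
The bound on $y$ is the dual form of the upper inequality in Theorem~\ref{thm:ingham}, and weak continuity follows from it. We have $\dot y_j=-i\lambda_jy_j-f$. If $\phi\in\DD_\vartheta$ and $\phi(0)=0$, the coefficients $\scalar{e_j}{\phi}$ are summable with sum zero. Hence $f$ drops out of the equation for $\scalar{\phi}{y}$, which is then \eqref{eq:weak}.
\end{proof}

\begin{lemma}\label{lem:damping}
For every $\gamma>0$ there is a strongly continuous contraction semigroup $D_\gamma(t)$ on $\HH$ whose orbits are matched weak solutions and such that, for $t>0$,
\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item $\norm{D_\gamma(t)w}<\norm{w}$ for all $w\neq0$;
\item $\norm{D_\gamma(t)e_k}\to e^{-\gamma t}$ as $k\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_\gamma$ be the m-sectorial operator, cf.\ \cite[Ch.~VI]{Kato}, of the closed form
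\[
\scalar{\phi'}{w'}-i\gamma\,\overline{\phi(0)}\,w(0)\qquad\text{on }\{w\in\HH^1(L):w(1)=e^{i\vartheta}w(0)\}.
\]
Its numerical range, and hence its spectrum, lies in the closed lower half-plane. So $D_\gamma(t)=e^{-itA_\gamma}$ is a contraction semigroup. For $w\in\dom A_\gamma$, $y(t)=D_\gamma(t)w$ and $\phi\in\DD_\vartheta$ we have
\begin{equation}\label{eq:damped}
\frac{\dd}{\dd t}\scalar{\phi}{y}=i\scalar{\phi''}{y}-\gamma\,\overline{\phi(0)}\,y(t,0),\qquad\frac{\dd}{\dd t}\norm{y}^2=-2\gamma|y(t,0)|^2 .
\end{equation}
By density, all orbits are matched weak solutions.

\textit{(i)} Suppose that $\norm{D_\gamma(2\tau)w}=\norm{w}$ with $\tau>0$. For $0<s\leq\tau$ the vector $D_\gamma(s)w$ lies in the closed subspace $\ker(I-D_\gamma(\tau)^*D_\gamma(\tau))$. So does $w_s=s^{-1}\int_0^sD_\gamma(r)w\,\dd r$, which belongs to $\dom A_\gamma$. By \eqref{eq:damped}, for $t\in[0,\tau]$ the function $D_\gamma(t)w_s$ vanishes at $x=0$, and therefore equals $e^{-itH_\vartheta}w_s$. Thus $\sum_j\scalar{e_j}{w_s}e^{-i\lambda_jt}=0$ on $[0,\tau]$, and $w_s=0$ by Theorem~\ref{thm:ingham}. Letting $s\to0$ gives $w=0$.

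\textit{(ii)} By \eqref{eq:gap}, $\sum_{j\neq k}|\lambda_j-\lambda_k|^{-1}=O(k^{-1}\log k)$. Hence
\[
\tilde e_k=e_k+i\gamma\sum_{j\neq k}\frac{e_j-e_k}{\lambda_j-\lambda_k}
\]
satisfies $\norm{\tilde e_k-e_k}\to0$. It belongs to the form domain and $\tilde e_k(0)=1$. Testing the form against each $e_j$ gives $A_\gamma\tilde e_k=\lambda_k\tilde e_k-i\gamma e_k$, so $\norm{(A_\gamma-\lambda_k+i\gamma)\tilde e_k}\to0$. By Duhamel's formula, $\norm{D_\gamma(t)e_k-e^{-i\lambda_kt-\gamma t}e_k}\to0$.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $W$ be a norm-continuous matched path on $[0,\tau]$ with $\norm{W(t)}<1$ for all $t$. There are $\delta>0$ and $k_0$ such that the following holds for all $k\geq k_0$, $|c|\leq2$ and $w\in\Ball$.
\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item If $\norm{w-W(0)-ce_k}\leq\delta$, there is a matched path on $[0,\tau]$ from $w$ to $W(\tau)$.
\item If $\norm{w-W(\tau)-ce_k}\leq\delta$, there is a matched path on $[0,\tau]$ from $W(0)$ to $w$.
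\end{enumerate}
\end{lemma}
\begin{proof}
By reversal it suffices to prove \textit{(i)}. Take $\eta>0$ with $\norm{W(t)}\leq1-\eta$ for all $t$, and put $\delta=\eta/(5K_{\tau/2})$. By continuity and Lemma~\ref{lem:short} there is $s\in(0,\tau/2)$ such that
\[
\norm{W(s)-W(0)}\leq\delta,\qquad\norm{D_\gamma(s)W(0)-W(0)}\leq\delta\quad\text{for every }\gamma>0 .
\]
Fix $\gamma$ with $e^{-\gamma s}<\delta$, and then $k_0$ such that $\norm{D_\gamma(s)e_k}\leq\delta$ for $k\geq k_0$. For $w$ as in \textit{(i)}, the vector $d=D_\gamma(s)w-W(s)$ has norm at most $5\delta$. Let $y$ be the solution given by Lemma~\ref{lem:null} for $d$ and the time $\tau/2$, so that $\norm{y(t)}\leq\eta$. The required path is $D_\gamma(t)w$ on $[0,s]$, followed by $W(t)+y(t-s)$ on $[s,\tau]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $W(t)=JD_1(T-t)Jv$. By Lemma~\ref{lem:damping} this is a norm-continuous matched path, with $W(T)=v$ and $\norm{W(t)}<1$ for $t<T$.

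\emph{Step 1. For some $s_0\in(0,T)$ there is a relaxed path on $[0,s_0]$ from $u$ to $W(s_0)$.} In case \textit{(a)} take $s_0=T_*$ and use Proposition~\ref{prop:time}.

In case \textit{(b)}, weak continuity shows that the distance between the two paths is bounded below by a positive constant on some interval $[a,b]\subset(0,T)$. By the parallelogram law their midpoint $\Psi$ satisfies $\norm{\Psi(t)}\leq1-\eta$ on $[a,b]$ for some $\eta>0$. The function $\norm{\Psi(t)}$ is lower semicontinuous, so it has a dense set of continuity points, and at such points $\Psi$ is continuous in norm. After increasing $a$ slightly we may assume that $a$ is one of them.

Theorem~\ref{thm:approx} gives smooth controls $\theta_n$ such that $U_{\theta_n}(t,0)u\rightharpoonup\Psi(t)$ for all $t$ and $U_{\theta_n}(T,0)u\to v$. For small $s>0$ let $\Psi_s$ be a subsequential limit of the relaxed paths $t\mapsto U_{\theta_n}(t,T)W(T-s)$. By unitarity and weak lower semicontinuity of the norm,
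\[
\Psi_s(T)=W(T-s),\qquad\sup_t\norm{\Psi_s(t)-\Psi(t)}\leq\norm{W(T-s)-v}.
\]
Hence $d=\Psi(a)-\Psi_s(a+s)$ tends to zero with $s$. Let $y$ be given by Lemma~\ref{lem:null} for $d$ and the time $(b-a)/2$. Follow $\Psi$ on $[0,a]$, and then $\Psi_s(t+s)+y(t-a)$ on $[a,T-s]$. Where $y\neq0$, the norm of this weak solution is at most $1-\eta+o(1)$ as $s\to0$. For small $s$ it is therefore a relaxed path from $u$ to $W(T-s)$, and we take $s_0=T-s$.

\emph{Step 2. Intermediate targets.} Choose times $s_0<t_1<s_1<t_2<\cdots$ converging to $T$. For each $n\geq1$ apply Lemma~\ref{lem:capture} to $W$ on $[s_{n-1},t_n]$ and on $[t_n,s_n]$. Take $k_n\geq n$ larger than both values of $k_0$, and $0<\delta_n\leq1/n$ smaller than both values of $\delta$. By the intermediate value theorem there is $c_n\in[0,2]$ such that
\[
v_n=W(t_n)+c_ne_{k_n}\in\Sph .
\]
Then $v_n\rightharpoonup v$. A matched path on $[s_{n-1},t_n]$ joins $W(s_{n-1})$ to $v_n$, and every unit vector within $\delta_n$ of $v_n$ is joined to $W(s_n)$ by a matched path on $[t_n,s_n]$.

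\emph{Step 3. Iteration.} By Steps 1 and 2, a relaxed path on $[0,t_1]$ joins $u$ to $v_1$. Theorem~\ref{thm:approx} gives $\beta_0\in C_c^\infty((0,t_1))$ with $\norm{\beta_0}_\infty<\eps$ such that $\vartheta+\beta_0$ steers $u$ to a state $u_1$ with $\norm{u_1-v_1}\leq\delta_1$.

Fix exponents $\alpha_n\uparrow1/2$. Suppose that the state $u_n$ at time $t_n$ satisfies $\norm{u_n-v_n}\leq\delta_n$. By Step 2 there is a matched path on $[t_n,t_{n+1}]$ from $u_n$, through $W(s_n)$, to $v_{n+1}$. Theorem~\ref{thm:approx} gives
\[
\beta_n\in C_c^\infty((t_n,t_{n+1})),\qquad\norm{\beta_n}_{C^{\alpha_n}}<2^{-n}\eps,
\]
such that $\vartheta+\beta_n$ steers $u_n$ to a state $u_{n+1}$ with $\norm{u_{n+1}-v_{n+1}}\leq\delta_{n+1}$.

Let $\theta=\vartheta+\sum_{n\geq0}\beta_n$. The supports are disjoint and accumulate only at $T$, and the series converges in $C^\alpha([0,T])$ for every $\alpha<1/2$. So $\theta$ is admissible and has the stated properties. The trajectory $U_\theta(t,0)u$ is $1$-Lipschitz for $\norm{\cdot}_-$ on $[0,T)$, and its values $u_n$ at the times $t_n$ converge weakly to $v$. Hence it converges weakly to $v$ as $t\uparrow T$. Since $v\in\Sph$, it converges in norm.
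\end{proof}


\section{Optimality of the H\"older Exponent}\label{sec:holder}

The roughness of the controls in Theorem~\ref{thm:exact} cannot be avoided. Above the exponent $1/2$ there is an obstruction of the kind found in \cite{BMS}.

\begin{theorem}\label{thm:compact}
Let $u\in\Sph$, $\alpha\in(1/2,1]$ and $R,T>0$. The set
\[
\{U_\theta(t_1,0)u:\ 0<t_1\leq T,\ \theta\in C^\infty([0,t_1]),\ [\theta]_\alpha\leq R\}
\]
is relatively compact in $\HH$. Consequently, the states to which $u$ can be steered, in any time, by admissible controls that are H\"older continuous up to the final time with some exponent above $1/2$ form a meagre subset of $\Sph$.
\end{theorem}

We first estimate the boundary values of a trajectory, and then the flow of probability towards high energies. In this section $C$ denotes constants that depend only on $\alpha$, $R$ and $T$. The norm and scalar product of $\LL^2(\R)$ in the time variable are $\norm{\cdot}_2$ and $(\cdot,\cdot)$.

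Take $t_1$ and $\theta$ as in the theorem, extend $\theta$ continuously to $\R$ by constants, and put $a=e^{i\theta}$. Assume for the moment that $u\in\Sph\cap\DD_{\theta(0)}$, and let $\Psi(t)=U_\theta(t,0)u$. Fix a real $\zeta\in C_c^\infty(\R)$ equal to one on $[-1,T+1]$, and set
\[
\Phi=\zeta\Psi,\qquad F=P\Phi=i\dot\zeta\Psi,\qquad(h_j,m_j)=\Gamma_j\Phi\quad(j=0,1).
\]
The functions $h_j,m_j$ are continuous with compact support, and $h_1=ah_0$, $m_1=am_0$.

The Fourier multiplier $|D_t|^{1/2}$ is a constant multiple of $g\mapsto\int(g(t)-g(s))|t-s|^{-3/2}\,\dd s$. Its commutators with $a$ and $\bar a$ thus have kernels bounded by $C\min(|t-s|^\alpha,1)|t-s|^{-3/2}$. Since $\alpha>1/2$, Schur's test bounds their norms on $\LL^2(\R)$ by a constant $M=M(\alpha,R)>0$. Define
\[
\Lambda=2M+|D_t|^{1/2},\qquad\norm{g}_*=\norm{\Lambda^{-1}g}_2 .
\]
From $\norm{\Lambda^{-1}}\leq1/(2M)$ and $\Lambda^{-1}\bar a=\bar a\Lambda^{-1}-\Lambda^{-1}[\Lambda,\bar a]\Lambda^{-1}$ we get
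\begin{equation}\label{eq:mult}
\norm{\bar ag}_*\leq\tfrac32\norm{g}_*,\qquad\norm{[\Lambda,a]g}_*\leq\tfrac12\norm{g}_2 .
\end{equation}

\begin{lemma}\label{lem:trace}
One has $\norm{h_0}_2+\norm{m_1}_*\leq C$.
\end{lemma}
\begin{proof}
The transform $\hat\Phi(\tau)=\int e^{i\tau t}\Phi\,\dd t$ satisfies $\partial_x^2\hat\Phi+\tau\hat\Phi=\hat F$. By Plancherel's theorem, $q(\tau)=\norm{\hat\Phi(\tau)}+\norm{\hat F(\tau)}$ satisfies $\norm{q}_2\leq C$. Let $\xi^2=\tau$ with $\im\xi\geq0$. Multiplying the equation by $\chi(x)e^{i\xi x}$ and integrating by parts twice gives
\[
\hat m_0-i\xi\hat h_0=\int_L\bigl((\chi''+2i\xi\chi')\hat\Phi-\chi\hat F\bigr)e^{i\xi x}\,\dd x .
\]
For $\tau<0$ the left-hand side is $\hat m_0+|\tau|^{1/2}\hat h_0$. For $\tau\geq0$ both signs of $\xi$ are allowed, and $\hat m_0+\tau^{1/2}\hat h_0$ is a combination of the two left-hand sides with coefficients $(1\pm i)/2$. Arguing in the same way at $x=1$, we obtain
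\[
\bigl|\hat m_0+|\tau|^{1/2}\hat h_0\bigr|+\bigl|\hat m_1-|\tau|^{1/2}\hat h_1\bigr|\leq C(1+|\tau|^{1/2})\,q(\tau).
\]
The same bound holds for $|\hat h_j|$, because $|\hat h_j|^2\leq C\norm{\hat\Phi}_{\HH^1}^2\leq C\norm{\hat\Phi}\,\norm{\hat\Phi}_{\HH^2}\leq C(1+|\tau|)q^2$. Therefore
\begin{equation}\label{eq:sides}
\norm{m_0+\Lambda h_0}_*+\norm{m_1-\Lambda h_1}_*\leq C .
\end{equation}
The boundary condition gives $m_0-\Lambda h_0=\bar a\,(m_1-\Lambda h_1+[\Lambda,a]h_0)$. By \eqref{eq:mult} and \eqref{eq:sides},
\[
2\norm{h_0}_2\leq\norm{m_0+\Lambda h_0}_*+\norm{m_0-\Lambda h_0}_*\leq C+\tfrac34\norm{h_0}_2 .
\]
Thus $\norm{h_1}_2=\norm{h_0}_2\leq C$, and \eqref{eq:sides} then bounds $\norm{m_1}_*$.
\end{proof}

\begin{lemma}\label{lem:flux}
Let $\hat\rho(\lambda)=\int\rho(s)e^{is\lambda}\,\dd s$. For every $u\in\Sph$ and $N\geq1$, the state $v=U_\theta(t_1,0)u$ satisfies
\[
\bigl|\scalar{v}{\hat\rho(H_{\theta(t_1)}/N)v}-\scalar{u}{\hat\rho(H_{\theta(0)}/N)u}\bigr|\leq CN^{1/2-\alpha}.
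\]
\end{lemma}
\begin{proof}
By density we may take $u\in\DD_{\theta(0)}$. Let $\Pi$ be convolution with $\rho_N$ in time. It is self-adjoint and commutes with $P$. Green's formula for $\Pi\Phi$ and $\Phi$ on $\R\times L$ gives
\begin{equation}\label{eq:flux}
\im\int_\R\scalar{\Pi\Phi}{F}\,\dd t=\im\bigl[(\Pi h_1,m_1)-(\Pi h_0,m_0)\bigr]=\im\,([\Pi,a]h_0,m_1).
\end{equation}
If $\dot\zeta(t)\neq0$, the control is constant on $[t-1,t+1]$, so
\[
(\Pi\Phi)(t)=\int\rho_N(s)\zeta(t-s)e^{isH_{\theta(t)}}\Psi(t)\,\dd s=\zeta(t)\hat\rho(H_{\theta(t)}/N)\Psi(t)+O(1/N).
\]
The quantity $\scalar{\Psi(t)}{\hat\rho(H_{\theta(t)}/N)\Psi(t)}$ is constant for $t\leq0$ and for $t\geq t_1$. The integrals of $\zeta\dot\zeta$ over these half-lines are $1/2$ and $-1/2$. Hence the left-hand side of \eqref{eq:flux} equals
\[
\tfrac12\scalar{u}{\hat\rho(H_{\theta(0)}/N)u}-\tfrac12\scalar{v}{\hat\rho(H_{\theta(t_1)}/N)v}+O(1/N).
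\]

By Lemma~\ref{lem:trace}, it remains to prove that $\norm{\Lambda g}_2\leq CN^{1/2-\alpha}$ for
\[
g(t)=([\Pi,a]h_0)(t)=\int\rho_N(t-s)\bigl(a(s)-a(t)\bigr)h_0(s)\,\dd s .
\]
Young's inequality gives $\norm{g}_2\leq CN^{-\alpha}$. For $|y|\leq1/N$ write
\begin{align*}
g(t+y)-g(t)={}&\int\bigl(\rho_N(t+y-s)-\rho_N(t-s)\bigr)\bigl(a(s)-a(t)\bigr)h_0(s)\,\dd s\\
&-\bigl(a(t+y)-a(t)\bigr)(\Pi h_0)(t+y).
\end{align*}
The kernel in the first line is supported in $|t-s|\leq2/N$ and bounded by $CN^{2-\alpha}|y|$. So the two terms have norms at most $CN^{1-\alpha}|y|$ and $C|y|^\alpha$. Together with the bound on $\norm{g}_2$, this gives $\norm{g(\cdot+y)-g}_2\leq C\min(|y|,1/N)^\alpha$ for all $y$. Therefore
\[
\norm{|D_t|^{1/2}g}_2^2\leq C\int_\R\frac{\norm{g(\cdot+y)-g}_2^2}{y^2}\,\dd y\leq CN^{1-2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
For $\lambda\geq0$ we have $0\leq1-\hat\rho(\lambda)\leq\min(\lambda,2)$. Approximating $u$ by elements of $\HH^2_0(L)$, on which all the operators $H_\theta$ agree, we see that $\scalar{u}{\hat\rho(H_{\theta(0)}/N)u}\to1$ as $N\to\infty$, uniformly in $\theta(0)$. By Lemma~\ref{lem:flux}, $\scalar{v}{(1-\hat\rho(H_{\theta(t_1)}/N))v}\to0$ uniformly over the states $v$ of the set in the statement.

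Choose $\lambda_*$ such that $1-\hat\rho\geq1/2$ on $[\lambda_*,\infty)$. Then the spectral component of $v$ for $H_{\theta(t_1)}$ above $\lambda_*N$ tends to zero uniformly. The remaining component has $\HH^1(L)$-norm at most $(1+\lambda_*N)^{1/2}$, so for fixed $N$ it lies in a compact subset of $\HH$. The set is therefore totally bounded.

If an admissible control on $[0,T]$ with $[\theta]_\alpha\leq R$ steers $u$ to $v$, then $v$ lies in the closure of this set. Letting $R$ and $T$ run over the positive integers and $\alpha$ over a sequence decreasing to $1/2$, we cover all such $v$ by countably many compact sets. Compact sets are nowhere dense in $\Sph$.
\end{proof}


\section{Conclusions}

A small modulation of one quasi-periodic phase reproduces, in the weak limit, every evolution of a state that is compatible with the free equation and with the bound on total probability. This identifies $T_*$ as the minimal time for approximate controllability on the unit sphere. On an interval of length $l$ that time is $T_*l^2$, between $l^2/6$ and $2l^2/\pi$. In any longer time all states are connected exactly, by controls that are H\"older continuous with every exponent below $1/2$, and this fails for exponents above $1/2$.

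We have not decided exact controllability in the two borderline cases $T=T_*$ and $\alpha=1/2$. The time $T_*$ is determined by \eqref{eq:critical}, but we do not know it in closed form.


\end{document}
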